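\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Acc}{\operatorname{Acc}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\sign}{\operatorname{sign}}

\title{\sffamily The Sample Cost of Fair and Transferable Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If a representation has the same distribution in every sensitive group, then all models built on it satisfy demographic parity.
In practice this requirement is often relaxed to equality of the group means.
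We determine how close any method can come to the unrelaxed requirement, given $n$ examples in dimension $d$, if the representation must retain a fraction $\tau$ of the variance of future linear tasks.
Let $n=d^\alpha$ and $d\to\infty$.
For every isotropic log-concave input distribution and $2j-2<\alpha<2j$, the minimax parity gap lies between $\frac2\pi\tau^j$ and $(C\tau)^j$.
For Gaussian inputs and $2j-1<\alpha<2j$, it converges to $\frac2\pi\arcsin(\tau^j)$.
In particular, between $d$ and $d^2$ Gaussian examples, a noisy linear representation is asymptotically optimal among all encoders, and equalizing the means is optimal within a factor $\pi/2$.
The main tool is a higher order version of Borell's noise stability inequality.
We also give a polynomial time method for unknown strongly log-concave inputs.
\end{abstract}

\section{Introduction}

A data representation is often trained once and then reused on tasks which its designer has never seen.
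Its fairness should therefore not depend on the model which is later placed on top of it.
For demographic parity, this means that the representation should be independent of the sensitive attribute.

Oneto, Donini, Maurer and Pontil~\cite{ODMP} start from this requirement for a linear representation $A^\top x$ shared by many tasks.
They replace it by the constraint $A^\top c=0$, where $c$ is the difference of the group means, and prove that the relaxed constraint transfers to new tasks.
They call the relaxation crude, find that it works well, and propose nonlinear representations as the next step.
Two questions remain. How much is lost by the relaxation? How much closer to independence could any other method get from the same data?

These are statistical questions.
If the inputs are Gaussian and their relation to the attribute is known, the attribute can be removed almost perfectly at the price of a bounded number of the $d$ units of input variance.
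A learner, however, can only remove the dependence which it has detected.
The rest must be drowned in noise, and noise harms every future task.

Our main contribution is to solve this trade-off in high dimension.
Suppose that a fraction $\tau$ of the variance must be retained, and that nothing is assumed about how the attribute depends on the input.
We show that each factor $d^2$ in the sample size buys one power of $\tau$ in the parity gap, for every isotropic log-concave input distribution.
For Gaussian inputs we find the exact value:
\[
\text{minimax parity gap}\ \longrightarrow\ \frac2\pi\arcsin(\tau^j)\qquad\text{when } d^{2j-1}\ll n\ll d^{2j}.
\]
The lower bound covers nonlinear and randomized encoders, including those which see the attribute at test time.
The case $j=1$ answers both questions.
The constraint on the means loses at most a factor $\pi/2$, and nonlinear encoders gain nothing over linear ones in the worst case until $n$ reaches the order of $d^2$.

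Sec.~2 reviews earlier work.
Sec.~3 describes the setting and the encoder.
Sec.~4 contains the main bounds.
Sec.~5 treats unknown input distributions, which may also vary between tasks, and Sec.~6 lists open problems.

\section{Related work}

Fair representations have been learned by clustering~\cite{Zemel}, by adversarial training~\cite{Madras}, and by penalizing kernel or transport distances across tasks~\cite{Oneto20}.
Linear concept erasure~\cite{LEACE} equalizes the group means, as does~\cite{ODMP}.
Erasure against one nonlinear class has been observed to fail against others~\cite{Ravfogel}.
Our lower bound applies to all these approaches.

The impossibility results in~\cite{Lechner,Zhao} concern conflicts between parity and accuracy which persist with unlimited data.
With unlimited data, parity can be enforced by optimal transport~\cite{Chzhen,Gordaliza}, and we use such a repair as one step of our encoder.
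The obstruction studied here disappears with unlimited data.

Closest to our question is the work on finite sample guarantees against all downstream models.
Gitiaux and Rangwala~\cite{Gitiaux} show that certifying parity requires limiting the information in the representation, and they add Gaussian noise for this purpose.
Other guarantees use encoders with finitely many values~\cite{FARE} or statistical tests~\cite{Luo}.
These papers do not determine the best parity gap attainable at a given accuracy and sample size.

On the technical side, Theorem~\ref{thm:borell} refines Borell's inequality~\cite{Borell}.
Mossel and Neeman~\cite{MN} showed that a noise stable set, such as a Euclidean ball, need not correlate with any halfspace.
We give the sharp bound on the stability which remains once all functions of a few low degree polynomials are accounted for.
The proof uses a limiting form of the decomposition of De and Servedio~\cite{DS}, which was applied to noise stability in~\cite{DMN}.
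Finally, a staircase with steps at the integer powers of $d$ is known for the risk of kernel regression~\cite{GMMM}.
For the parity gap, the exponent changes only at the even powers.

\section{Method}

Let $X\in\R^d$ have an isotropic distribution $P$, that is, mean zero and identity covariance.
Let $S\in\{-1,1\}$ be the sensitive attribute and $f(x)=\E[S\mid X=x]$.
We call $f$ \emph{admissible} if each group has probability at least $1/4$, and make no other assumption on it.
Tasks are linear regression problems on this population, with targets $\la w,X\ra$, where $w$ is drawn independently from a meta-distribution with $\E ww^\top=I/d$.
Thus $T$ training tasks with $m$ examples each supply $n=mT$ independent copies of $(X,S)$.
Their outputs carry no further information about $f$.

An \emph{encoder} is a randomized map from $(X,S)$ to $Z\in\R^d$. It is \emph{blind} if it does not use $S$.
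On a new task we predict $\la w,Z\ra$, so the fraction of variance explained is
\[
\Acc=1-\E\la w,X-Z\ra^2=1-\tfrac1d\,\E|X-Z|^2 .
\]
For blind encoders this form is no restriction.
A representation with values in any space can be replaced by $\E[X\mid Z]$, which preserves the best square loss on every task and reveals no more about $S$.

With $\pi_s=\Pr(S=s)$, the \emph{parity gap} is
\[
\Delta=\E\big|\E[S\mid Z]-\E S\big|
=4\pi_1\pi_{-1}\sup_{B}\big|\Pr(Z\in B\mid S=1)-\Pr(Z\in B\mid S=-1)\big| .
\]
For groups of equal size, this is the largest violation of demographic parity by any downstream classifier.
We also consider $\Gamma=\Var\E[S\mid Z]$, the variance of the attribute which can be explained from $Z$. Note that $\Delta^2\le\Gamma\le1$.

A \emph{learner} maps the $n$ examples to an encoder. It may be randomized and, until Sec.~5, it may know $P$.
It is \emph{$\tau$-accurate} if the expectation of $\Acc$ over the training data is at least $\tau$ for every admissible $f$.
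We study
\[
\Delta^*=\inf_{\tau\text{-accurate learners}}\ \sup_{f\text{ admissible}}\ \E\,\Delta ,
\]
and the analogous quantity $\Gamma^*$.
Limits are taken as $d\to\infty$, and $n\ll n'$ means $n/n'\to0$.
We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $v^\circ=v-\E v$, and $\clip$ for truncation to $[-1,1]$. We set
\[
\Lambda(x)=\tfrac2\pi\arcsin x .
\]
The published results which we use are stated as (A1)--(A7) in Appendix~A.

We now describe the encoder for the standard Gaussian measure $P=\gamma$.
Throughout, $G$ is an independent standard Gaussian vector.
The operator $U_av(y)=\E v(ay+\sqrt{1-a^2}\,G)$ multiplies the Hermite component of degree $i$ by $a^i$.
Let $a\in[-1,1]$ be an independent random variable with mean $\bar a>0$, let $K=\E U_a$, and fix $\epsilon\in(0,1)$.

\begin{enumerate}
\item \emph{Add noise.} Form $Y=aX+\sqrt{1-a^2}\,G$, without releasing $a$. Then $Y\sim\gamma$ is independent of $a$, so $\E[S\mid Y]=Kf(Y)$.
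\item \emph{Estimate.} From the training data compute an estimate $u:\R^d\to[-1,1]$ of $Kf$.
\item \emph{Erase.} Divide $[-1,1]$ into $\lceil2/\epsilon\rceil$ equal intervals, and let $q$ be the midpoint of the one containing $u(Y)$. Draw $Y'$ given $Y$ from an optimal quadratic coupling of $\gamma(\cdot\mid q)$ with $\gamma$. Release $Z=\bar aY'$.
\end{enumerate}

\begin{lemma}\label{lem:enc}
For every $u$ we have $\E|Y-Y'|^2\le2\ln\lceil2/\epsilon\rceil$ and $\Acc\ge\bar a^2-o(1)$, uniformly in $u$. Moreover,
\[
\Delta\le\|(Kf-u)^\circ\|_1+\epsilon,\qquad \sqrt\Gamma\le\|(Kf-u)^\circ\|_2+\epsilon .
\]
\end{lemma}

\begin{proof}
By Talagrand's inequality (A1), $\E|Y-Y'|^2$ is at most twice the entropy of $q$.
Since $\E|X-\bar aY|^2=(1-\bar a^2)d$, the bound on the accuracy follows from the triangle inequality.
By construction $Y'$ is independent of $q$, and $|u(Y)-q|\le\epsilon/2$. Hence $|\E[u^\circ(Y)\mid Y']|\le\epsilon$.
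Finally, $Y'$ is independent of $S$ given $Y$, so
\[
\E[S\mid Y']-\E S=\E[(Kf-u)^\circ(Y)\mid Y']+\E[u^\circ(Y)\mid Y'] .
\]
Conditional expectation contracts $L^1$ and $L^2$.
\end{proof}

\section{Learning bounds}

\begin{theorem}\label{thm:main}
Let $P=\gamma$, and fix $\tau\in(0,1)$ and an integer $j\ge1$.
\begin{enumerate}
\item[(i)] If $d^{2j-2}\ll n\ll d^{2j}$, then $\Lambda(\tau^j)-o(1)\le\Delta^*\le14\,\tau^j+o(1)$.
\item[(ii)] If $d^{2j-1}\ll n\ll d^{2j}$, then
\[
\Delta^*\to\frac2\pi\arcsin(\tau^j)\qquad\text{and}\qquad\Gamma^*\to\frac2\pi\arcsin(\tau^{2j}).
\]
\item[(iii)] The upper bounds hold with blind encoders. For $j=1$, the limits in (ii) are unchanged if the encoder must have the form $Z=a\Pi(aX+\sqrt{1-a^2}\,G)$, with $a$ a constant and $\Pi$ an orthogonal projection.
\end{enumerate}
\end{theorem}

\begin{proof}
All lower bounds follow from Theorem~\ref{thm:lower} in Appendix~C, with $\kappa=1$.

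\emph{Upper bound in (i).}
For $j=1$, release $X$ with probability $\tau$ and $0$ otherwise. Then $\Acc=\tau$ and $\Delta=\tau\|f^\circ\|_1\le\tau$.

For $j\ge2$ let $k=2j-2$.
Estimate each orthonormal Hermite coefficient of $f$ of degree at most $k$ by its sample mean.
The resulting polynomial $\hat p$ satisfies $\E\|\hat p-f_{\le k}\|_2^2\le\binom{d+k}{k}/n\to0$.
Take $u=\clip(K\hat p)$.
Since $|Kf|\le1$, clipping does not increase the error, and Lemma~\ref{lem:enc} gives
\begin{equation}\label{eq:mult}
\E\Delta\le\E\|K(f-\hat p)\|_2+\epsilon\le\sup_{i>k}|\E a^i|+\epsilon+o(1).
\end{equation}
We let $\bar a\downarrow\sqrt\tau$ and $\epsilon\downarrow0$ after $d\to\infty$.
If $\tau\ge1/9$, a constant $a$ gives the bound $\tau^{j-1/2}\le3\tau^j$.

If $\tau<1/9$, we choose $a$ so as to cancel the term $i=k+1$.
Put $b=2^{k+1}$, and let $a=a_0$ with probability $b/(b+1)$ and $a=-2a_0$ otherwise.
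Since $k+1$ is odd, $\E a^{k+1}=0$.
Also $\bar a=a_0(b-2)/(b+1)\ge2a_0/3$, so $|a|\le1$ whenever $\bar a\le1/3$.
For $i\ge k+2$,
\[
|\E a^i|\le\E a^{k+2}=\frac{3b}{b+1}\Big(\frac{b+1}{b-2}\Big)^{k+2}\bar a^{k+2}\le14\,\bar a^{2j}.
\]
Indeed, the factor equals $27/2$ for $k=2$ and is at most $3e^{3/5}$ for $k\ge4$. Now use~\eqref{eq:mult}.

\emph{Upper bound in (ii).}
Let $k=2j-1$ and fix a constant $a\in(\sqrt\tau,1)$. Consider the increasing classes
\begin{equation}\label{eq:class}
\F_N=\Big\{\clip\Big(\sum_{i=1}^N\prod_{l=1}^Np_{il}\Big):\ \deg p_{il}\le k,\ \|p_{il}\|_2\le N\Big\}.
\end{equation}
Put $N_0=1$, and let $N_{i+1}$ be the integer $N'$ which Theorem~\ref{thm:borell} in Appendix~B assigns to $k,a,\epsilon$ and $N_i$.
These integers do not depend on $d$.
Fix an integer $J>2/\epsilon^2$.
Choose $0\le i\le J$ and $g\in\F_{N_i}$ to minimize
\[
\frac1n\sum_{l=1}^n\big(s_l-g(x_l)\big)^2+\frac{i\epsilon^2}2 .
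\]
Comparison with $i=0$ and $g=0$ shows that the minimizer has $i<J$.

Before clipping, the value of a member of $\F_N$ at a given point is a polynomial of degree $N$ in $N^2\binom{d+k}k$ parameters.
By (A7) and $n\gg d^k$, the empirical and expected square losses differ by at most $\epsilon^2/4$ on all of $\F_{N_J}$, with probability $1-o(1)$ uniformly in $f$.
On this event,
\[
\|f-g\|_2^2\le\inf_{g'\in\F_{N_{i+1}}}\|f-g'\|_2^2+\epsilon^2 .
\]
Theorem~\ref{thm:borell} and Lemma~\ref{lem:enc}, with $u=U_ag$, now give
\[
\Delta\le\Lambda(a^{2j})+3\epsilon,\qquad\sqrt\Gamma\le\Lambda(a^{4j})^{1/2}+3\epsilon .
\]
The learner is $\tau$-accurate for large $d$. Let $d\to\infty$, and then $\epsilon\downarrow0$ and $a\downarrow\sqrt\tau$.

\emph{Part (iii).}
All the encoders above are blind.
If $k=1$, then $g$ and $U_ag$ depend only on the projection of their argument onto a subspace of dimension at most $N_J^2$.
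Let $\Pi$ project onto its orthogonal complement, and release $Z=a\Pi Y$.
Then $\Acc\ge a^2(1-N_J^2/d)$, and $Z$ is independent of $U_ag(Y)$.
Therefore $\E[S\mid Z]-\E S=\E[U_a(f-g)^\circ(Y)\mid Z]$, and Theorem~\ref{thm:borell} applies as before.
\end{proof}

The same exponents hold for each log-concave input distribution separately.

\begin{theorem}\label{thm:lc}
There is an absolute constant $C$ with the following property.
For each $d$ let $P$ be any isotropic log-concave distribution on $\R^d$, and fix $\tau\in(0,1)$ and $j\ge1$.
If $d^{2j-2}\ll n\ll(d/\ln d)^{2j}$, then
\[
\Lambda(\tau^j)-o(1)\le\Delta^*\le(C\tau)^j+o(1).
\]
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}, since the Poincar\'e constant is $O(\ln d)$ by (A6).

For the upper bound we reduce to the Gaussian case, by the argument behind the dimensional Talagrand inequality~\cite{BGG}.
Write $X=\Psi(X_0)$, where $X_0\sim\gamma$ and $\Psi$ is the increasing triangular (Knothe) map.
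By (A6) the density of $P$ is at most $L^d$ for an absolute constant $L$.
The change of variables formula gives $\prod_i\partial_i\Psi_i(x)\ge L^{-d}(2\pi)^{-d/2}e^{-|x|^2/2}$.
By Gaussian integration by parts and Jensen's inequality,
\[
\beta:=\frac1d\E\la X,X_0\ra=\frac1d\sum_i\E\,\partial_i\Psi_i\ge\exp\Big(\frac1d\E\ln\prod_i\partial_i\Psi_i\Big)\ge\frac1{L\sqrt{2\pi e}} .
\]
We claim that $\Delta^*\le14(\tau/\beta^2)^j+o(1)$.
This is trivial if $\tau\ge\beta^2$, and for $j=1$ it follows by releasing $X$ with probability $\tau$.
Otherwise apply the learner of Theorem~\ref{thm:main}(i) to $(\Psi^{-1}(X),S)$ with accuracy $\tau/\beta^2$, and release $\beta\bar aY'$.
Rescaling does not affect $\Delta$.
Since $\E|X-\beta\bar aY|^2=(1-\beta^2\bar a^2)d$ and $\beta^2\bar a^2>\tau$, this learner is $\tau$-accurate for large $d$.
\end{proof}

Several comments are in order.
\begin{enumerate}
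\item The gap is entirely due to the finite sample.
If $P=\gamma$ and $f$ is known, Lemma~\ref{lem:enc} with $a=1$ and $u=f$ gives $\Delta\le\epsilon$ at accuracy $1-o(1)$.

\item For Gaussian inputs, reaching a gap $\epsilon$ takes $d^\alpha$ examples, where $\alpha$ is within $2$ of $2\ln\sin(\pi\epsilon/2)/\ln\tau$.
So no fixed power of $d$ suffices for all $\epsilon$.
For example, with $\tau=0.9$ and $\epsilon=0.1$, a sample of size $n\ll d^{34}$ is insufficient and one of size $n\gg d^{35}$ is sufficient.

\item Impose the constraint of~\cite{ODMP} by letting $\Pi$ in part (iii) remove only the empirical difference $\hat c$ of the group means.
If $n\gg d$, then $|\Pi c|\le|c-\hat c|\to0$ in probability, so the linear Hermite component of $\E[S\mid Z]$ vanishes in the limit.
The higher components have norm at most $a^2$.
This gives $\E\Delta\le\tau+o(1)$ and $\E\Gamma\le\tau^2+o(1)$, both within a factor $\pi/2$ of the optimum when $n\ll d^2$.

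\item For $\Gamma$, the constraint on the means changes the order of the bound, because $\Gamma^*\ge2\tau/\pi-o(1)$ when $n\ll d$ (Theorem~\ref{thm:lower}).
For $\Delta$ the message is more negative.
With $n\ll d^2$, no method improves by more than a factor $\pi/2$ on releasing the raw input with probability $\tau$.

\item Suppose the task vectors are isotropic in a known subspace of dimension $r\to\infty$, and accuracy is measured on these tasks.
Then Theorem~\ref{thm:main} holds with $r$ in place of $d$.
The learner can discard the other coordinates, and they are independent noise when $f$ does not depend on them.
A shared low rank structure thus lowers the thresholds from $d^{2j}$ to $r^{2j}$, which supports the thesis of~\cite{ODMP} that multitask structure makes parity easier.
\end{enumerate}

\section{Unknown input distributions}

The learners above use $P$, and we do not claim that they are efficient.
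We now remove both limitations, at the price of larger constants and of using $S$ at test time.
Call $X$ \emph{$\sigma$-strongly log-concave} if its density is $\exp(-\psi(x)-|x|^2/2\sigma^2)$ with $\psi$ convex.
The next lemma iterates the Poincar\'e inequality on derivative tensors, a familiar device in higher order concentration~\cite{AW}.

\begin{lemma}\label{lem:poly}
Let $X$ be $\sigma$-strongly log-concave, $Y=A^\top X+G$, $t=\sigma^2\|A\|_{\rm op}^2$ and $u(y)=\E[S\mid Y=y]$.
For every $k\ge0$ there is a polynomial $p$ of degree at most $k$ with
\[
\|u(Y)-p(Y)\|_2\le(k+1)!\;t^{(k+1)/2}.
\]
\end{lemma}

\begin{proof}
Let $\E_y$ denote expectation given $Y=y$, and let $\xi=A^\top X$.
By (A5) with $H=\sigma^{-2}I+AA^\top$, the conditional law of $\xi$ has Poincar\'e constant at most $\kappa=t/(1+t)$.
Define the Appell tensors
\[
P_i(\xi)=\nabla_h^i\big|_{h=0}\ \frac{e^{\la h,\xi\ra}}{\E_ye^{\la h,\xi\ra}} .
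\]
Bayes' formula gives $\nabla^iu(y)=\E_y[f(X)P_i(\xi)]$.
We have $P_0=1$ and $\E_yP_i=0$ for $i\ge1$.
For a symmetric tensor $R$ we also have $\partial_l\la R,P_i\ra=i\la R[e_l],P_{i-1}\ra$, where $R[e_l]$ is the $l$-th slice of $R$.
The Poincar\'e inequality and induction yield $\E_y\la R,P_i\ra^2\le(i!)^2\kappa^i|R|^2$.
Hence $|\nabla^iu(y)|\le i!\,\kappa^{i/2}$ for all $y$.

Choose $p$, starting from its top degree, so that $\E\nabla^i(u-p)(Y)=0$ for $0\le i\le k$.
By (A5) applied to $(X,G)$, the law of $Y$ has Poincar\'e constant at most $1+t$.
Using this $k+1$ times gives $\|u-p\|_2^2\le(1+t)^{k+1}\E|\nabla^{k+1}u(Y)|^2$, which proves the claim.
\end{proof}

\begin{theorem}\label{thm:unknown}
Fix $k\ge1$, $\sigma\ge1$ and $0<\tau\le1/(640\sigma^2)$, and let $n\gg d^k\ln d$.
There is a learner, running in time polynomial in $n$, which for large $d$ is $\tau$-accurate and satisfies
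\[
\E\Delta\le2\,(k+1)!\,(40\sigma^2\tau)^{(k+1)/2}+o(1),
\]
simultaneously for all isotropic $\sigma$-strongly log-concave $P$ and all admissible $f$.
\end{theorem}

By Theorem~\ref{thm:main}, the power of $\tau$ is optimal when $k$ is odd and $n\ll d^{k+1}$.

\begin{proof}
Let $b^2=40\tau$ and $Y=bX+G$, so that $b^2\le t=b^2\sigma^2\le1/16$. Let $u$ be as in Lemma~\ref{lem:poly}.
Add noise to the training inputs in the same way.
Let $\hat u$ be the clipped least squares fit of $S$ by polynomials of degree at most $k$ in $Y$, and let $\hat s$ be the sample mean of $S$.
In the spirit of reweighing~\cite{KC}, release $Z=bY$ with probability
\[
\omega=\tfrac14\big(1-S\hat u(Y)\big)(1+S\hat s),
\]
and $Z=0$ otherwise.

Put $\bar s=\E S$. The identity $(S-\bar s)(1+S\bar s)=S(1-\bar s^2)$ gives
\[
\big|\E[(S-\bar s)\omega\mid Y]\big|\le\tfrac14|u(Y)-\hat u(Y)|+|\hat s-\bar s| .
\]
For $|h|\le1$ we have $\Cov(S,h(Z))=\E[(S-\bar s)\,\omega\,(h(bY)-h(0))]$.
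Hence $\Delta\le\frac12\|u-\hat u\|_2+2|\hat s-\bar s|$.
The bound on $\E\Delta$ follows from (A7) and Lemma~\ref{lem:poly}.

The lemma with $k=0$ gives $\|u\|_1\le|\bar s|+\sqrt t\le3/4$, so $\E[1-S\hat u(Y)]\ge1/4$ for every $\hat u$.
Averaging over the training data, $\E\omega\ge1/32-o(1)$.
By (A5), $|X|^2/d\to1$ in $L^2$, so $(|X|^2-|X-bY|^2)/d\to b^2(1-b^2)$ in $L^1$.
The expected accuracy is therefore at least $\frac{40}{32}\cdot\frac{15}{16}\tau-o(1)$, which exceeds $\tau$ for large $d$.
\end{proof}

Lemma~\ref{lem:poly} also applies when each task has its own population and its own attribute, as in~\cite{ODMP}.
The ridge objective on $A^\top X$ with parameter $\lambda$ equals the square loss on $Z=A^\top X+\sqrt\lambda\,G$, so it is natural to release this noisy representation.

\begin{corollary}
Let $\rho$ be a meta-distribution of tasks $\mu$ with $\sigma$-strongly log-concave inputs, and let $c(\mu)$ be the difference of the group means.
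For every $A$ and $\lambda>0$, the representation $Z=A^\top X+\sqrt\lambda\,G$ satisfies
\[
\E_{\mu\sim\rho}\Delta_\mu^2\le\E_{\mu\sim\rho}\Gamma_\mu\le\frac{\E_{\mu\sim\rho}|A^\top c(\mu)|^2}{4\lambda}+\frac{4\sigma^4\|A\|_{\rm op}^4}{\lambda^2}.
\]
\end{corollary}

\begin{proof}
Fix $\mu$ and let $Y=Z/\sqrt\lambda$.
Since $\Cov(Y)\succeq I$, the projection of $\E[S\mid Y]$ onto the affine functions has variance at most $|\Cov(S,Y)|^2\le|A^\top c(\mu)|^2/(4\lambda)$.
Lemma~\ref{lem:poly} with $k=1$ bounds the orthogonal remainder.
\end{proof}

Thus any transfer bound for the mean difference yields a bound for all downstream models on new tasks, with a remainder which does not depend on the dimension.

\section{Conclusion}

We have determined how the attainable level of demographic parity depends on the sample size, for representations which must serve many tasks.
The exponent is the same for all log-concave inputs, and for Gaussian inputs the limit is exact on the upper half of each step.
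Three problems remain open.
The first is the exact constant when $d^{2j-2}\ll n\ll d^{2j-1}$.
The second is the rate of convergence in Theorem~\ref{thm:main}(ii), which our compactness argument does not provide.
The third is whether the upper bound in Theorem~\ref{thm:lc} can be attained without knowing $P$.

\appendix
\section*{Appendix}

We first state the known results on which the proofs rely. We then prove the higher order Borell inequality and the lower bound.

\section{Gaussian and log-concave inequalities}

Standard Gaussian vectors $\xi,\eta$ are \emph{$b$-correlated} if $\eta=b\xi+\sqrt{1-b^2}\,G$.
A law has \emph{Poincar\'e constant} at most $\kappa$ if $\Var\phi\le\kappa\,\E|\nabla\phi|^2$ for all smooth $\phi$.

\begin{enumerate}
\item[(A1)] \emph{Talagrand}~\cite{Tal}. If $\gamma(B)>0$, then $W_2^2(\gamma(\cdot\mid B),\gamma)\le2\ln(1/\gamma(B))$.

\item[(A2)] \emph{Borell}~\cite{Borell}. Let $\xi,\eta$ be $b$-correlated, with $0\le b<1$. Among sets $B,B'$ of given measures, $\Pr(\xi\in B,\eta\in B')$ is maximized by halfspaces $\{x_1\le s\}$ and $\{x_1\le s'\}$.

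\item[(A3)] \emph{Hypercontractivity}~\cite{NP}. On polynomials of a given degree, all norms $L^p(\gamma)$ with $2\le p<\infty$ are equivalent, with constants independent of the dimension.

\item[(A4)] \emph{Theorems of Nualart--Peccati and Peccati--Tudor}~\cite[Thms.~5.2.7 and 6.2.3]{NP}.
Each element of the $\ell$-th Wiener chaos is $I_\ell(R)$ for a symmetric tensor $R$, with $\E I_\ell(R)^2=\ell!\,|R|^2$.
Let $R^{(i)}$ be $R$ viewed as a $d^i\times d^{\ell-i}$ matrix.
If along a sequence $\ell!\,|R|^2\to1$ and $|R^{(i)\top}R^{(i)}|\to0$ for $1\le i<\ell$, then $I_\ell(R)$ converges in law to $N(0,1)$.
If finitely many sequences, each in a fixed chaos, have normal limits and convergent covariances, then they converge jointly to a Gaussian vector.

\item[(A5)] \emph{Brascamp--Lieb}~\cite{BL}. For a density $\exp(-\psi(x)-\la x,Hx\ra/2)$ with $\psi$ convex and $H\succ0$, we have $\Var\phi\le\E\la\nabla\phi,H^{-1}\nabla\phi\ra$.

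\item[(A6)] An isotropic log-concave $X\in\R^d$, $d\ge2$, has Poincar\'e constant at most $C\ln d$~\cite{Klartag} and density at most $L^d$~\cite{KL}, where $C$ and $L$ are absolute constants. For every seminorm, $\E\|X\|^r\le C_r(\E\|X\|^2)^{r/2}$~\cite{BGVV}.

\item[(A7)] A class of functions whose values are polynomials of degree $N$ in $D$ parameters has pseudo-dimension $O(D\ln2N)$~\cite[Ch.~8]{AB}.
Hence, for outputs in $[-1,1]$ and fixed $N$, the square losses of the clipped class converge uniformly when $n\gg D$, at a distribution free rate.
For such outputs, with regression function $u$, the clipped least squares estimate over a linear space $\mathcal L$ of dimension $D$ satisfies~\cite[Thm.~11.3]{GKKW}
\[
\E\|\hat u-u\|_2^2\le\frac{CD(1+\ln n)}n+8\inf_{p\in\mathcal L}\|p-u\|_2^2 .
\]
\end{enumerate}

We also use Sheppard's formula: standard normal variables with correlation $b$ satisfy $\E[\sign\xi\,\sign\eta]=\Lambda(b)$.

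\begin{corollary}\label{cor:borell}
Let $\phi$ be a $[-1,1]$-valued function of countably many independent standard normal variables, and let $0\le b<1$. Then $\|U_b\phi^\circ\|_1\le\Lambda(b)$ and $\|U_b\phi^\circ\|_2^2\le\Lambda(b^2)$.
\end{corollary}

\begin{proof}
The derivative of $\Pr(\xi_1\le s,\eta_1\le s')$ with respect to $b$ is the bivariate normal density at $(s,s')$, which is at most $1/(2\pi\sqrt{1-b^2})$.
So (A2) gives $\Cov(1_B(\xi),1_{B'}(\eta))\le\Lambda(b)/4$.
Integration over level sets gives $\Cov(\phi(\xi),h(\eta))\le\Lambda(b)$ whenever $|\phi|,|h|\le1$.
Martingale convergence extends this to countably many variables.
Take $h=\sign U_b\phi^\circ$ for the first claim. For the second, take $h=\phi$ and correlation $b^2$.
\end{proof}

\section{A higher order Borell inequality}

The next theorem says that, once the best approximation from the classes~\eqref{eq:class} is subtracted, Corollary~\ref{cor:borell} holds with the correlation raised to the power $k+1$.

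\begin{theorem}\label{thm:borell}
For all $k,N\ge1$, $a\in(0,1)$ and $\epsilon>0$ there is $N'\ge N$ such that the following holds in every dimension.
If $f:\R^d\to[-1,1]$ and $g\in\F_N$ satisfy
\begin{equation}\label{eq:near}
\|f-g\|_2^2\le\inf_{g'\in\F_{N'}}\|f-g'\|_2^2+\epsilon^2,
\end{equation}
then
\[
\|U_a(f-g)^\circ\|_1\le\Lambda(a^{k+1})+2\epsilon,\qquad
\|U_a(f-g)^\circ\|_2\le\Lambda(a^{2k+2})^{1/2}+2\epsilon .
\]
\end{theorem}

We first prove the limiting form of the decomposition in~\cite{DS}.
Fix dimensions $d_\nu$, $\nu\in\mathbb N$.
A \emph{polynomial sequence of degree at most $\ell$} consists of polynomials $q_\nu$ on $\R^{d_\nu}$ of degree at most $\ell$, with $\sup_\nu\|q_\nu\|_2<\infty$.

\begin{lemma}\label{lem:prime}
Let countably many polynomial sequences be given.
After passing to a subsequence, there are at most countably many sequences $p_{i,\nu}$, lying in chaoses of orders $\ell_i\ge1$, with the following properties.
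\begin{enumerate}
\item[(a)] If $X,Y$ are $b$-correlated, then $(p_{i,\nu}(X),p_{i,\nu}(Y))_i$ converges, in finite dimensional laws and in moments, to independent pairs $(\xi_i,\eta_i)$ of jointly normal standard variables with correlations $b^{\ell_i}$.
\item[(b)] Let $q_\nu$ be one of the given sequences, of degree at most $\ell$, and let $\delta>0$. Write $p_\nu=(p_{i,\nu})_i$. There is a polynomial $Q$ in finitely many variables with $\limsup_\nu\|q_\nu-Q(p_\nu)\|_2\le\delta$. It has weighted degree at most $\ell$, where variable $i$ has weight $\ell_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take limits along a fixed nonprincipal ultrafilter.
Let $\mathbb H_\ell$ be the Hilbert space of bounded sequences in the $\ell$-th chaos, with inner product $\lim\E[p_\nu q_\nu]$, modulo null sequences.
Let $\mathbb D_\ell$ be the closed span of the top chaos components of products $vw$, where $v\in\mathbb H_i$, $w\in\mathbb H_{\ell-i}$ and $1\le i<\ell$.
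For $\ell\ge1$, call an element of $\mathbb H_\ell$ \emph{prime} if it is orthogonal to $\mathbb D_\ell$.

We claim that every element of $\mathbb H_\ell$ is a limit of polynomials in primes, of weighted degree at most $\ell$.
This is clear for $\ell=0$.
In general, the element is the sum of a prime and a member of $\mathbb D_\ell$.
The top component of $vw$ equals $vw$ minus components of lower order.
The induction hypothesis applies to these components and to $v$ and $w$.
By H\"older's inequality and (A3), the product of the approximants of $v$ and $w$ approximates $vw$. This proves the claim.

Countably many primes suffice to approximate all the given sequences to every accuracy.
Apply the Gram--Schmidt process within each $\mathbb H_\ell$, and call the resulting orthonormal primes $p_i$. This gives (b) along the ultrafilter.

Let $I_\ell(R_\nu)$ be a prime.
For tensors $v,w$ of orders $i$ and $\ell-i$, the top component of $I_i(v)I_{\ell-i}(w)$ is $I_\ell(v\otimes w)$, where tensors are symmetrized as usual.
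Its inner product with $I_\ell(R_\nu)$ is $\ell!\,\la R_\nu,v\otimes w\ra$.
Taking $v,w$ to be the top singular vectors of $R_\nu^{(i)}$ shows that $\lim\|R_\nu^{(i)}\|_{\rm op}=0$.

Only countably many limits have been used, so they are ordinary limits along some subsequence.
Since $|R^{(i)\top}R^{(i)}|\le\|R^{(i)}\|_{\rm op}|R|$, (A4) shows that each $p_{i,\nu}$ is asymptotically standard normal.
Both $p_{i,\nu}(X)$ and $p_{i,\nu}(Y)$ lie in the $\ell_i$-th chaos of $(X,G)$, and $\E[p_{i,\nu}(X)p_{l,\nu}(Y)]=b^{\ell_i}\E[p_{i,\nu}p_{l,\nu}]$.
So (A4) gives the joint convergence in (a), and (A3) gives the convergence of moments.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:borell}]
Suppose the theorem fails.
Then for each $\nu\ge N$ there are $f_\nu$ and $g_\nu\in\F_N$, in some dimension $d_\nu$, which satisfy~\eqref{eq:near} with $N'=\nu$ and violate the conclusion.
Apply Lemma~\ref{lem:prime} to all Hermite components of $f_\nu$ and to the $N^2$ factors which define $g_\nu$.
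By tightness we may assume that $(f_\nu,p_\nu)$ converges in law to some $(\varphi,\xi)$.
Put $F(\xi)=\E[\varphi\mid\xi]$. Then $|F|\le1$, and
\begin{equation}\label{eq:weak}
\E[f_\nu Q(p_\nu)]\to\E[FQ]\qquad\text{for every polynomial }Q .
\end{equation}
Let $\widetilde U$ be the self-adjoint operator on $L^2(\xi)$ which applies $U_{a^{\ell_i}}$ in coordinate $i$. It maps polynomials to polynomials.
Call coordinate $i$ \emph{low} if $\ell_i\le k$, and \emph{high} otherwise.

\emph{Step 1: a notion of convergence.}
Write $v_\nu\rightsquigarrow v$ if for every $\delta>0$ some polynomial $Q$ satisfies
\[
\limsup_\nu\|v_\nu-Q(p_\nu)\|_2\le\delta\qquad\text{and}\qquad\|v-Q\|_2\le\delta .
\]
This relation is linear.
By (a) and~\eqref{eq:weak}, it implies convergence of the means, of the $L^1$ and $L^2$ norms, and of $\E[f_\nu v_\nu]$ to $\E[Fv]$.
If the first condition alone can be met for every $\delta$, then the polynomials form a Cauchy family in $L^2(\xi)$, so a limit $v$ exists.

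The relation is preserved by clipping.
Indeed, clipping is $1$-Lipschitz, polynomials are dense in $L^2(\xi)$, and (a) gives $\|\clip Q(p_\nu)-Q'(p_\nu)\|_2\to\|\clip Q-Q'\|_2$ for all polynomials $Q,Q'$.

Also, $v_\nu\rightsquigarrow v$ implies $U_av_\nu\rightsquigarrow\widetilde Uv$.
Both operators are contractions, so it suffices to show that $\|U_a(Q(p_\nu))-(\widetilde UQ)(p_\nu)\|_2\to0$.
Expand the square and use (a) with $b=a^2$ and with $b=a$.
The two squared norms and the inner product all tend to $\|\widetilde UQ\|_2^2$.

\emph{Step 2: the limit of $U_af_\nu$.}
The part of $U_af_\nu$ of degree above $\ell$ has norm at most $a^\ell$.
So (b) gives $U_af_\nu\rightsquigarrow v$ for some $v$.
For every polynomial $Q$, Step~1 yields
\[
\E[vQ]=\lim\E[U_af_\nu\cdot Q(p_\nu)]=\lim\E[f_\nu\cdot U_a(Q(p_\nu))]=\E[F\,\widetilde UQ] .
\]
Therefore $v=\widetilde UF$.

\emph{Step 3: the limit of $g_\nu$.}
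By (b), each factor of $g_\nu$ is approximated by polynomials of weighted degree at most $k$, and these involve only low coordinates.
By (A3) and Step~1, $g_\nu\rightsquigarrow g_\infty$ for a function $g_\infty$ of the low coordinates.

Let $F_0$ be the conditional expectation of $F$ given the low coordinates.
If $Q$ is a polynomial in these coordinates, then $\clip Q(p_\nu)\in\F_\nu$ for large $\nu$.
Cancel $\|f_\nu\|_2^2$ on both sides of~\eqref{eq:near} and pass to the limit. This gives
\[
\|F-g_\infty\|_2^2\le\|F-\clip Q\|_2^2+\epsilon^2 .
\]
Let $Q\to F_0$ in $L^2$. Since $|F_0|\le1$, the Pythagorean theorem gives $\|F_0-g_\infty\|_2\le\epsilon$.

\emph{Step 4: conclusion.}
We have shown that
\[
U_a(f_\nu-g_\nu)^\circ\rightsquigarrow\widetilde U(F-F_0)+\widetilde U(F_0-g_\infty)^\circ ,
\]
and that the last term has $L^2$ norm at most $\epsilon$.
Put $b=a^{k+1}$.
Every high coordinate has $a^{\ell_i}\le b$.
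So $\widetilde U$ consists of $U_b$ acting on the high coordinates, followed by further noise, which contracts $L^1$ and $L^2$.
For fixed values of the low coordinates, $F-F_0$ has the form $\phi^\circ$ with $|\phi|\le1$.
Apply Corollary~\ref{cor:borell} and integrate over the low coordinates to get
\[
\|\widetilde U(F-F_0)\|_1\le\Lambda(b),\qquad\|\widetilde U(F-F_0)\|_2^2\le\Lambda(b^2).
\]
Hence both conclusions hold for all large $\nu$ in the subsequence, a contradiction.
\end{proof}

\section{Lower bound for the parity gap}

\begin{theorem}\label{thm:lower}
Let $P$ be isotropic and log-concave with Poincar\'e constant $\kappa$. Fix $\ell\ge1$, and suppose that $\kappa^\ell(n+d^{\ell-1})\ll d^\ell$.
If $\ell=2j$, then
\[
\Delta^*\ge\Lambda(\tau^j)-o(1),\qquad\Gamma^*\ge\Lambda(\tau^{2j})-o(1).
\]
If $\ell=1$, then $\Gamma^*\ge2\tau/\pi-o(1)$.
\end{theorem}

\begin{proof}
Fix a $\tau$-accurate learner and write $\theta=X/|X|$.
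We have $1\le\kappa\ll d$ and $\Var|X|^2\le4\kappa d$. So $|X|^2/d\to1$ in $L^2$, and $\E|\theta-X/\sqrt d|^2\to0$.

Let $W$ be a standard Gaussian tensor in $(\R^d)^{\otimes\ell}$, and take the attribute to be
\[
f_W(x)=\sign\la W,x^{\otimes\ell}\ra .
\]
With $\theta'$ an independent copy of $\theta$, Sheppard's formula gives $\E_W(\E_Xf_W)^2=\E\Lambda(\la\theta,\theta'\ra^\ell)$.
This tends to zero because $\E\la X,X'\ra^2=d$.
So the groups are asymptotically balanced, and $f_W$ is admissible with probability $1-o(1)$.
It therefore suffices to bound $\E\Delta$ and $\E\Gamma$ from below on average over $W$.

\emph{Step 1: the sample sees little of a new input.}
Let $\Pi$ project onto the span of $x_1^{\otimes\ell},\dots,x_n^{\otimes\ell}$.
For a symmetric tensor $R$ and $p(x)=\la R,x^{\otimes\ell}\ra$, repeated use of the Poincar\'e inequality gives
\[
\E p^2\le\sum_{i=0}^\ell\kappa^i|\E\nabla^ip|^2\le(\ell!)^2\kappa^\ell\sum_{i=0}^\ell\sum_e\la R,M_{\ell-i}\otimes e\ra^2 .
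\]
Here $M_r=\E X^{\otimes r}$, and $e$ runs over the standard basis of $(\R^d)^{\otimes i}$.
Sum over an orthonormal basis $R$ of the range of $\Pi$.
The term $i=\ell$ contributes at most $n$.
By Bessel's inequality, each other term contributes at most $d^i|M_{\ell-i}|^2$.
Now $M_1=0$, and $|M_r|^2=\E\la X,X'\ra^r\le C_r'd^{r/2}$ by (A6). Thus
\[
\E_X|\Pi X^{\otimes\ell}|^2\le C_\ell''\,\kappa^\ell(n+d^{\ell-1})\ll d^\ell ,
\]
and $|\Pi\theta^{\otimes\ell}|\to0$ in probability.

\emph{Step 2: resampling.}
Let $\mathcal D$ denote the training data together with the learner's random seed.
The observed attributes depend on $W$ only through $\Pi W$.
With $W'$ an independent copy of $W$, the tensor $V=\Pi W'+(I-\Pi)W$ is therefore standard Gaussian and independent of $\mathcal D$.
Given the training inputs and the new input $X$, the variables $\la W,\theta^{\otimes\ell}\ra$ and $\la V,\theta^{\otimes\ell}\ra$ are standard normal with correlation $1-|\Pi\theta^{\otimes\ell}|^2$.
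So $S=f_W(X)$ and $S'=f_V(X)$ differ with probability $o(1)$.

For $s=\pm1$ draw $Z_s$ from the learned encoder at $(X,s)$. Put $Z=Z_S$ and $Z'=Z_{S'}$.
Then $V$ is independent of $(\mathcal D,X,Z_1,Z_{-1})$.
By the symmetry of $V$, the sign $S'$ is uniform and independent of the same variables.

Let $\zeta(z)$ be the projection of $z/\sqrt d$ onto the unit ball.
For admissible $f_W$, accuracy gives $\E[\,|\theta-\zeta(Z)|^2\mid W]\le1-\tau+o(1)$.
The integrand is at most $4$, and $Z=Z'$ with probability $1-o(1)$. Hence
\begin{equation}\label{eq:acc}
\E|\theta-\zeta(Z')|^2\le1-\tau+o(1).
\end{equation}

\emph{Step 3: the bound on $\Delta$.}
Let $\ell=2j$. Put $e(z)=z/|z|$, with any unit vector as $e(0)$.
Since $|\theta-\zeta(z)|^2\ge1-\la\theta,e(z)\ra^2$, inequality~\eqref{eq:acc} gives $\E\la\theta,e(Z')\ra^2\ge\tau-o(1)$.

Given $(W,W',\mathcal D)$, the function $h(z)=f_V(e(z))$ is a fixed classifier, so $\Delta\ge\Cov(S,h(Z))$.
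By asymptotic balance and Step~2, $\E\Delta\ge\E[S'h(Z')]-o(1)$.
Write the indicator of $S'=s$ as $(1+sf_V(X))/2$, and average over $V$. Terms which are odd in $V$ vanish, so
\[
\E[S'h(Z')]=\frac12\sum_{s=\pm1}\E\big[f_V(X)f_V(e(Z_s))\big]=\E\Lambda\big(\la\theta,e(Z')\ra^{2j}\big).
\]
The function $x\mapsto\Lambda(x^j)$ is convex and increasing on $[0,1]$. Jensen's inequality gives $\E\Delta\ge\Lambda(\tau^j)-o(1)$.

\emph{Step 4: the bound on $\Gamma$.}
Let $P_z$ be the conditional law of $X$ given $\mathcal D$ and $Z'=z$, and now take $h(z)=\int f_V\,dP_z$.
From $\Gamma\ge2\Cov(S,h(Z))-\E h(Z)^2$ and $|h|\le1$ we get
\[
\E\Gamma\ge2\,\E[S'h(Z')]-\E h(Z')^2-o(1).
\]
Let $\tilde\theta$ be a conditionally independent copy of $\theta$ given $(\mathcal D,Z')$.
Expand the indicator of $S'=s$ as before, and drop the terms which are odd in $V$.
Both expectations on the right then equal $\E\Lambda(\la\theta,\tilde\theta\ra^\ell)$.
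Moreover, by~\eqref{eq:acc},
\[
\E\la\theta,\tilde\theta\ra=1-\E\big|\theta-\E[\theta\mid\mathcal D,Z']\big|^2\ge\tau-o(1).
\]
For even $\ell$ the function $x\mapsto\Lambda(x^\ell)$ is convex on $[-1,1]$, and Jensen's inequality gives the claim.
For $\ell=1$, the power series of $\Lambda$ has nonnegative coefficients, and $\E\la\theta,\tilde\theta\ra^i=\E|\E[\theta^{\otimes i}\mid\mathcal D,Z']|^2\ge0$ for all $i$.
Keeping only the linear term gives $\E\Gamma\ge2\tau/\pi-o(1)$.
\end{proof}

\end{document}
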